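# ALMOST EVERY OUTCOME ORDER MAKES MONOTONE PREDICTION HARD FOR EVERY PROPER PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the monotone approximation problem of Boros, Hammer, and Hooker, in which partially ordered outcomes are to be predicted at minimum total penalty. The question is whether a suitable choice of penalty can make the problem tractable. A penalty is called proper if it is zero for correct predictions and positive for all others. It is shown that there is an absolute constant $\rho>1$ such that, for almost every finite partial order of outcomes and for every proper penalty on it, the problem is NP-hard to approximate within $\rho$. The same holds for certain aligned orders, a class that was reported to be tractable. An explicit order with 42 outcomes is NP-hard for every proper penalty. In contrast, series-parallel orders and orders of width two always admit a tractable proper penalty, and the 0-1 penalty can always be approximated within a factor of 2.

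**Key words.** monotone regression, partially ordered outcomes, hardness of approximation, random partial orders

**AMS subject classifications.** 06A07, 68Q17, 90C27

## 1. Introduction.

Boros, Hammer, and Hooker [4] considered how to fit a monotone prediction rule to discrete observations whose outcomes are only partially ordered. Their model has two ingredients besides the data, namely, the order of the outcomes and a table of penalties for wrong predictions. The order is usually dictated by the application, whereas the penalties are largely up to the analyst. In this paper we ask how much can be gained from this freedom. An example shows that the gain can be substantial.

Suppose that a clinic wishes to predict, from test results, which of three diseases a patient has and whether the case is mild or severe. The mild form of each disease ranks below its severe form, and different diseases are not compared. A rule is monotone if worse test results never turn the prediction of a severe form into that of the corresponding mild form.

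A simple way to obtain penalties is to write the six outcomes in a row and to charge the distance between the predicted and the observed outcome. If the row lists the three mild forms first, then finding the best monotone rule turns out to be NP-hard. If it lists the outcomes disease by disease, then the best rule can be found in polynomial time. The order is the same in both cases, and both penalties are convex.

One might therefore hope that every order has some convenient penalty, or at least penalties for which the optimum can be approximated very closely. We show that both hopes fail for almost every order. The analyst may inspect the order first and then choose any penalties at all, provided only that correct predictions are free and wrong ones are not. The resulting problem is NP-hard to approximate within a constant that depends neither on the order nor on the penalties.

The next section states the problem and the results, and compares them with earlier work. In §3 we reduce vertex cover to monotone approximation whenever the outcomes contain a configuration that we call a frame. In §4 we show that every proper penalty allows data for which several outcomes are cheap but only a small fraction are nearly as cheap. In §5 we find frames for all such sets of outcomes in a typical order, and obtain the main theorem. Finally, §6 gives algorithms that limit how far this theorem can be strengthened.

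## 2. Problem statement and main results.

Let $(V,\prec)$ be a partially ordered set of $m$ outcomes, and let the integer $c_{\beta,\alpha}$ be the penalty for predicting $\beta$ when $\alpha$ is observed. We call $c$ *proper* if

$$c_{\alpha,\alpha}=0\quad\text{and}\quad c_{\beta,\alpha}>0\quad\text{for all }\beta\ne\alpha .$$

We assume no symmetry, no triangle inequality, and no relation between $c$ and $\prec$.

For fixed $V$ and $c$, an instance of the problem $\mathrm{MA}(V,c)$ consists of a finite partially ordered set $X$ of attribute vectors and nonnegative integers $\mu(x,\alpha)$, which count the observations of $\alpha$ at $x$. Any finite partial order can serve as $X$, since it can be represented by 0-1 vectors. A function $f:X\to V$ is *$V$-monotone* if $f(x)\not\succ f(y)$ whenever $x\prec y$. We seek a $V$-monotone function minimizing

$$\varepsilon[f]=\sum_{x\in X}h_x(f(x)),\qquad h_x(\beta)=\sum_{\alpha\in V}c_{\beta,\alpha}\,\mu(x,\alpha). \tag{2.1}$$

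A *profile* is a nonnegative rational combination of the columns $c_{\cdot,\alpha}$. Up to scaling, the profiles are exactly the functions that can occur as $h_x$. We write $D(\beta)=\{\alpha\mid\alpha\prec\beta\}$, and we use the word *comparable* only for distinct elements.

In [4] a polynomial algorithm is stated for all penalties when $V$ is *aligned*. This means that $V$ has a linear extension $\nu_0,\nu_1,\ldots$ with two properties. First, whenever $\nu_i\prec\nu_j$, some $k$ with $i\le k<j$ has $\nu_k\prec\nu_{k+1}$. Second, whenever $\nu_k\prec\nu_{k+1}$, all of $\nu_0,\ldots,\nu_k$ are below $\nu_{k+1}$. We return to this statement in §5.

Problem (2.1) is a special minimum cost homomorphism problem. Such problems were classified for graphs in [9] and for digraphs in [11]. For all the hard undirected targets, approximation within 1.108 is NP-hard [10]. In these results the reduction chooses the costs freely, and its input graph need not be transitive. Here $X$ must be transitive, and the costs must come from a cone that is chosen by an adversary. Homomorphisms from transitive digraphs, without costs, are studied in [7]. Łuczak and Nešetřil [16] showed that almost all relational structures have an NP-complete constraint satisfaction problem. In our problem every constant function is feasible, so the hardness has to be extracted from the penalties. We know of no earlier hardness result for (2.1) that covers all proper penalties on even one order.

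Our main result (Theorem 2) is that, for a fraction $1-o(1)$ of the partial orders $V$ on $m$ labeled elements, $\mathrm{MA}(V,c)$ is NP-hard to approximate within

$$\rho=1+10^{-200}$$

for every proper $c$. We have not tried to optimize this constant; the point is its independence of $V$ and $c$. Unless P = NP, it cannot be raised to 2 (Theorem 4). For the incidence order of the projective plane of order 4, we prove hardness for every proper $c$ with a factor that may depend on $c$ (Corollary 1). On the positive side, we describe two classes of orders that have a tractable proper penalty (Theorem 3).

The clinic will be our running example. Its outcomes are $a_1,a_2,a_3$ (mild) and $b_1,b_2,b_3$ (severe), and the only relations are $a_i\prec b_i$. Table 1 shows the two rows described in §1, with the profile of a single observation of $a_2$ under each.

TABLE 1. *Two penalties on the same order.*

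| | $a_1$ | $a_2$ | $a_3$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|---|
| position, mild forms first | 1 | 2 | 3 | 4 | 5 | 6 |
| profile | 1 | 0 | 1 | 2 | 3 | 4 |
| position, disease by disease | 1 | 3 | 5 | 2 | 4 | 6 |
| profile | 2 | 0 | 2 | 1 | 1 | 3 |

## 3. Vertex covers via frames.

Let $N\subseteq V$. A *frame* for $N$ consists of six distinct outcomes $a_1,a_2,a_3,b_1,b_2,b_3$, with $a_i\in N$, and a possibly empty set $K$ of further outcomes, such that

(F1) the only relations among the $a_i$, the $b_i$, and the elements of $K$ are $a_i\prec b_i$, $i=1,2,3$;

(F2) every element of $N\setminus\{a_1,a_2,a_3\}$ is comparable with some element of $K$;

(F3) for each $i$, the only outcome $\beta$ with $a_i\in D(\beta)\subseteq D(b_i)$ is $b_i$.

In our applications $N$ is the set of outcomes that are cheap, or nearly so, under some profile. The set $K$ serves to forbid all but three of them.

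We use the theorem of Chlebík and Chlebíková [5] that minimum vertex cover in graphs of maximum degree 3 is NP-hard to approximate within 1.01. Components isomorphic to $K_4$ can be solved separately, and the rest of the graph can be 3-colored in polynomial time by Brooks' theorem [15]. The use of 3-colored graphs in such reductions is familiar from [9].

THEOREM 1. *Let $c$ be proper, let $h$ be a profile, and let $0<\eta\le1$ be rational. Suppose that $h\ge1+\eta$ outside a set $N$, and that $N$ has a frame, in $V$ or in its dual order, with $h(a_i)\le1$ for $i=1,2,3$. Then $\mathrm{MA}(V,c)$ is NP-hard to approximate within $1+\eta/400$, even if $X$ has no chain of four elements and $\mu$ is written in unary.*

*Proof.* Reversing the orders of both $X$ and $V$ does not change the set of $V$-monotone functions. Hence we may assume that the frame is in $V$.

Among the outcomes $\beta\ne b_i$ with $D(\beta)\subseteq D(b_i)$, which include $a_i$, let $\beta_i$ minimize $c_{\beta,b_i}$. Let $d_i>0$ be the minimum. By (F3), $a_i\not\prec\beta_i$.

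Let $G=(W,E)$ be a graph of maximum degree at most 3 with a 3-coloring $\chi$, and let $\tau$ be the size of its smallest vertex cover. Put

$$s_v=h(a_{\chi(v)}),\qquad w_u=\eta+\sum_{v:\,uv\in E}(s_v-s_u)^+,\qquad T=\sum_{uv\in E}\max(s_u,s_v).$$

Then $T\le|E|\le3\tau$. Let $Q=2(|E|+|W|)+1$. An *anchor* for an outcome $\alpha$ is a new point with profile $Q\,c_{\cdot,\alpha}$. We build $X$ as follows.

For each vertex $v$, of color $i$, take a point $x_v$ with profile $(w_v/d_i)\,c_{\cdot,b_i}$. Above $x_v$ place an anchor for every outcome outside $D(b_i)$.

For each edge $e=uv$, take a point $y_e$ with profile $h$, lying above $x_u$ and $x_v$. For every $\kappa\in K$ place one anchor for $\kappa$ above $y_e$ and another below $y_e$. Below $y_e$ also place an anchor for $b_k$, where $k$ is the color missing from $e$.

The order of $X$ is the transitive closure of these relations, and its chains have at most three elements. The coefficients of all these profiles have a common denominator that does not depend on $G$. Multiplying by it gives polynomially bounded integers $\mu$, and we ignore this factor.

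For $C\subseteq W$ and $e\in E$, let $\sigma_e(C)=\min_{u\in e\cap C}s_u$ if $C$ meets $e$, and let $\sigma_e(C)=1+\eta$ otherwise. If $C$ meets $e=uv$, then

$$\sigma_e(C)+[u\in C](s_v-s_u)^++[v\in C](s_u-s_v)^+=\max(s_u,s_v),$$

where a bracket is 1 if its condition holds and 0 otherwise. If $C$ misses $e$, then $\sigma_e(C)\ge\max(s_u,s_v)+\eta$. Let $r(C)$ be the number of edges missed by $C$. Summing over the edges, we obtain

$$\sum_{v\in C}w_v+\sum_{e\in E}\sigma_e(C)\ \ge\ T+\eta\,(|C|+r(C)), \tag{3.1}$$

with equality if $C$ is a vertex cover.

Let us first take a minimum vertex cover $C$ and define $f$. Each anchor receives its own outcome. For $v$ of color $i$, let $f(x_v)=\beta_i$ if $v\in C$, and let $f(x_v)=b_i$ otherwise. Let $f(y_e)=a_{\chi(u)}$, where $u\in e\cap C$ minimizes $s_u$.

We check that $f$ is $V$-monotone. Since $D(f(x_v))\subseteq D(b_i)$, the value $f(x_v)$ is not above the value of an anchor of $x_v$, an element of $K$, or an $a_j$ with $j\ne i$. If $v\in e$ and $f(y_e)=a_i$, then $v\in C$, and $f(x_v)=\beta_i\not\succ a_i$. All other comparable pairs of $X$ lie among some $y_e$ and its anchors. Their values form an antichain by (F1). Thus, by (3.1), the optimum is at most $T+\eta\tau<Q/2$.

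Conversely, let $f$ be any $V$-monotone function with $\varepsilon[f]<Q$. Then every anchor receives its own outcome. Put $C=\{v\mid f(x_v)\ne b_{\chi(v)}\}$. The anchors of $x_v$ force $D(f(x_v))\subseteq D(b_{\chi(v)})$, so $x_v$ costs at least $w_v$ when $v\in C$.

The anchors of $y_e$ ensure that $f(y_e)$ is comparable with no element of $K$ and differs from $a_k$, where $k$ is the missing color. By (F2), either $f(y_e)\notin N$, or $f(y_e)=a_{\chi(u)}$ for some $u\in e$. In the latter case monotonicity forces $u\in C$. Hence $y_e$ costs at least $\sigma_e(C)$. Adding to $C$ one end of each missed edge, we obtain by (3.1) a vertex cover of size at most $(\varepsilon[f]-T)/\eta$.

If $f$ is within a factor $1+\eta/400$ of the optimum, then $\varepsilon[f]<Q$, and this cover has size at most

$$\tau+\frac{T+\eta\tau}{400}\le1.01\,\tau.\qquad\square$$

In the example, $N=\{a_1,a_2,a_3\}$ has a frame with $K=\emptyset$. The first profile of Table 1 satisfies the hypothesis with $\eta=1$, so listing the mild forms first gives a hard problem. The second profile does not, since two severe forms are cheaper than $a_1$ and $a_3$. In the following orders no choice of penalty avoids a frame.

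COROLLARY 1. *Suppose that the comparability graph of $V$ is bipartite, has no 4-cycle, and has minimum degree at least 5. Then for every proper $c$ there is a $\rho_c>1$ such that $\mathrm{MA}(V,c)$ is NP-hard to approximate within $\rho_c$. This applies to the 21 points and 21 lines of the projective plane of order 4, ordered by incidence.*

*Proof.* The rows of a proper $c$ are distinct. Hence a positive rational combination of its columns whose coefficients avoid finitely many hyperplanes is an injective profile $h$. Let $N$ consist of the five cheapest outcomes, and scale $h$ so that its maximum on $N$ is 1. By Theorem 1, it suffices to find a frame for $N$.

Every outcome is minimal or maximal. Passing to the dual if necessary, we can write $N=\{a_1,a_2,a_3,\gamma,\gamma'\}$, where the $a_i$ are minimal. Any two vertices have at most one common neighbor. Therefore $a_i$ has a neighbor $b_i\notin\{\gamma,\gamma'\}$ that is adjacent to no other $a_j$. Let $S$ be the set of the $a_i$ and $b_i$.

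Only three elements of $S$ lie on the side of $\gamma$. Thus at least two neighbors of $\gamma$ have no neighbor in $S$, and in particular lie outside $S$. Choose one of them, $\kappa$, with $\kappa\ne\gamma'$. Likewise $\gamma'$ has two neighbors with no neighbor in $S$, and one of these, $\kappa'$, is not adjacent to $\kappa$. Then $K=\{\kappa,\kappa'\}$ satisfies (F1) and (F2). A violation of (F3) would give a 4-cycle. □

## 4. Sharp profiles.

A generic profile, as used above, may have an arbitrarily small gap $\eta$. In this section we obtain a gap independent of $c$ and $m$, at the price of letting $N$ contain a small fraction of all outcomes. The order of $V$ plays no role here.

LEMMA 1. *Let $c$ be proper, and let $P\subseteq V$ have $p\ge46$ elements. There is a profile $g$ such that $g\le1$ on at least seven elements of $P$ and $g\ge15/14$ on at least $p/14$ elements of $P$.*

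*Proof.* For $\alpha\in P$, let $g_\alpha$ be the column $c_{\cdot,\alpha}$ divided by its seventh smallest value on $P$, counted with multiplicity. This value is positive. At least seven elements of $P$ have $g_\alpha\le1$, and at most six have $g_\alpha<1$. We may assume that, for each $\alpha$, fewer than $p/14$ elements of $P$ have $g_\alpha\ge15/14$, since otherwise $g=g_\alpha$ will do.

Join $\alpha,\beta\in P$ by an edge if $g_\alpha(\beta)\ge15/14$ or $g_\beta(\alpha)\ge15/14$. The average degree of this graph is less than $p/7$. By Turán's theorem, it has an independent set of size at least $p/(p/7+1)>6$. Let $\alpha_1,\ldots,\alpha_7$ be independent, and put

$$g=\frac7{45}\sum_{i=1}^7g_{\alpha_i}.$$

Since $g_{\alpha_j}(\alpha_j)=0$, we have $g(\alpha_j)\le\frac7{45}\cdot6\cdot\frac{15}{14}=1$. On at least $p-42\ge p/14$ elements of $P$, all seven terms are at least 1, and there $g\ge49/45>15/14$. □

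Let us call a profile $h$ *$(\eta,w)$-sharp* if its seventh smallest value is 1 and at most $w$ outcomes have $h<1+\eta$.

LEMMA 2. *If $m\ge2\cdot10^6$, then every proper penalty has a $(60^{-108},\,m/1000)$-sharp profile.*

*Proof.* A suitably scaled column of $c$ is $(1,m)$-sharp. We show that an $(\eta,w)$-sharp profile $h$, with $\eta\le1$ rational and $w\ge1440$, yields an $(\eta/60,\,15w/16)$-sharp profile. Since $(15/16)^{108}<1/1000<(15/16)^{107}$, the lemma follows by applying this step 108 times.

Let $P=\{\alpha\mid h(\alpha)<1+\eta/30\}$. If $|P|\le14w/15$, then $h$ itself has the required property. Otherwise, take $g$ from Lemma 1 and put

$$h'=h+\frac{14\eta}{15}\,g .$$

At least seven elements of $P$ have $h'\le1+29\eta/30$. More than $w/15$ elements of $P$ have $g\ge15/14$. All but at most six of these have $h\ge1$, and hence $h'\ge1+\eta$. As $h'\ge h$, the number of outcomes with $h'<1+\eta$ is therefore at most

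$$w-\frac w{15}+6\le\frac{15w}{16}.$$

Finally, $(1+\eta)/(1+29\eta/30)\ge1+\eta/60$. Dividing $h'$ by its seventh smallest value gives the required profile. □

## 5. Frames in typical partial orders.

We have no control over which outcomes Lemma 2 makes cheap, because the penalty may be chosen after the order. We therefore need frames for all small sets at once. Let us call $V$ *flexible* if, for every $N\subseteq V$ with $|N|\le m/1000$ and every seven elements of $N$, there is a frame for $N$, in $V$ or in its dual, with $a_1,a_2,a_3$ among these seven.

The proof of the next lemma adapts the method by which Alon and Krivelevich [1] find maximal cliques inside prescribed subsets of a random graph. It uses Janson's inequality in the following form [12, Chap. 2]. Consider a random subset of a finite set, whose elements are included independently, and let $Z$ count the members of a fixed family that it contains. Then

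$$\Pr(Z=0)\le\exp\left(-\frac{(\mathbb EZ)^2}{2\Delta}\right), \tag{5.1}$$

where $\Delta$ is the sum, over all ordered pairs of intersecting members (equal pairs included), of the probability that both are contained.

LEMMA 3. *Let $A$ and $B$ be disjoint sets with $|A|,|B|\ge m/5$ and $|A|+|B|\le m$. Join each pair in $A\times B$ independently with probability $1/2$. With probability $1-o(1)$, uniformly in the sizes of $A$ and $B$, the following statements hold.*

(i) *No vertex of $B$ has its neighborhood contained in that of another.*

(ii) *For every $N\subseteq A\cup B$ with $|N|\le m/1000$ and all distinct $a_1,a_2,a_3\in A\cap N$, there are $b_1,b_2,b_3\in B$ and a set $K$ of further vertices, meeting both $A$ and $B$, with two properties. The only edges among the $a_i$, the $b_i$, and $K$ are the three edges $a_ib_i$. Every vertex of $N\setminus\{a_1,a_2,a_3\}$ has a neighbor in $K$.*

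*Proof.* Let $m$ be large. Call the graph *uniform* if, for any $j\le4$ vertices on one side, each of the $2^j$ patterns of adjacency to them occurs on a fraction between $0.99\cdot2^{-j}$ and $1.01\cdot2^{-j}$ of the other side. By Chernoff's bound, the graph is uniform with probability $1-o(1)$. Uniformity implies (i). Since $0.99m/40>m/1000$, it also provides, for any $N$ and $a_i$ as in (ii), vertices $b_i\in B\setminus N$ such that $b_i$ is adjacent to $a_j$ exactly when $i=j$.

Let us now fix $N$, distinct $a_i\in A\cap N$, and distinct $b_i\in B\setminus N$ before the graph is drawn. There are at most $2^mm^6$ choices. Expose all pairs having an end in $N'=N\cup\{b_1,b_2,b_3\}$. This determines the sets

$$A'=\{\alpha\in A\setminus N'\mid\alpha\text{ is adjacent to no }b_i\},\qquad B'=\{\beta\in B\setminus N'\mid\beta\text{ is adjacent to no }a_i\},$$

and it leaves all pairs in $A'\times B'$ unexposed.

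Call the exposure *good* if $|A'|,|B'|\ge m/50$ and every vertex of $N\setminus\{a_1,a_2,a_3\}$ is adjacent to at least $2/5$ of whichever of $A'$, $B'$ is on the opposite side. In a uniform graph every exposure is good. Indeed,

$$\frac{0.99|B|}8-\frac m{1000}-3\le|B'|\le\frac{1.01|B|}8,$$

and each vertex of $A$ other than the $a_i$ has at least $0.99|B|/16-|B|/200-3\ge0.4|B'|$ neighbors in $B'$. The estimates for $A'$ are the same.

We condition on a good exposure. Let $k=\lceil1.5\log_2m\rceil$, and let $M$ be the number of pairs $(S,T)$ of $k$-element sets $S\subseteq A'$, $T\subseteq B'$. Let $\mathcal F$ consist of those pairs for which every vertex of $N\setminus\{a_1,a_2,a_3\}$ has a neighbor in $S\cup T$. This family is determined by the exposure. A given vertex rules out at most a fraction $0.6^k\le m^{-1.1}$ of the pairs, so $|\mathcal F|\ge M/2$.

Let $Z$ count the pairs in $\mathcal F$ with no edge between $S$ and $T$. Then $\mathbb EZ=|\mathcal F|2^{-k^2}$. We apply (5.1) to the random set of nonedges in $A'\times B'$. For fixed $(S,T)$, at most $M(50k^2/m)^{i+j}$ pairs $(S',T')$ have $|S\cap S'|=i$ and $|T\cap T'|=j$. Consequently,

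$$\frac{\Delta}{(\mathbb EZ)^2}\le2\sum_{i=1}^k\sum_{j=1}^k\left(\frac{50k^2}m\right)^{i+j}2^{ij}. \tag{5.2}$$

The terms with $i+j\le10$ add up to $O(k^4/m^2)$. For the others, we use $ij\le k(i+j)/2$ and $2^{k/2}\le2m^{3/4}$. Each such term is at most $(100k^2m^{-1/4})^{11}\le m^{-2}$. Hence (5.2) is $O(k^4/m^2)$, and

$$\Pr(Z=0)\le\exp\left(-\Omega(m^2/\log^4m)\right).$$

This bound remains $o(1)$ after multiplication by $2^mm^6$. Thus, with probability $1-o(1)$, the graph is uniform and $Z>0$ for all choices simultaneously. Taking the $b_i$ from the first paragraph, and $K=S\cup T$ for a pair counted by $Z$, we obtain (ii). □

A *three-level description* on $\{1,\ldots,m\}$ consists of a partition into sets $L_1,L_2,L_3$, each of size at least $m/5$, a bipartite graph between $L_1$ and $L_2$, and a bipartite graph between $L_2$ and $L_3$. It defines a partial order, whose relations are the edges, directed from the lower level to the higher, together with all pairs in $L_1\times L_3$. By the theorem of Kleitman and Rothschild [13] (see also [6]), a fraction $1-o(1)$ of all partial orders on $\{1,\ldots,m\}$ have such a description.

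THEOREM 2. *Let $\rho=1+10^{-200}$. As $m\to\infty$, a fraction $1-o(1)$ of the partial orders $V$ on $\{1,\ldots,m\}$ have the following property. For every proper penalty $c$, the problem $\mathrm{MA}(V,c)$ is NP-hard to approximate within $\rho$, even if $X$ has no chain of four elements and $\mu$ is written in unary.*

*Proof.* Let us first show that every flexible order with $m\ge2\cdot10^6$ has this property. Given $c$, take $h$ from Lemma 2, and put $\eta=60^{-108}$ and $N=\{\alpha\mid h(\alpha)<1+\eta\}$. Then $|N|\le m/1000$, and seven elements of $N$ have $h\le1$. Flexibility supplies the frame required by Theorem 1, and $\eta/400>10^{-200}$.

Next, consider a description in which the conclusions of Lemma 3 hold for

$$(A,B)=(L_1,L_2),\quad(L_2,L_3),\quad(L_3,L_2).$$

We claim that its order is flexible. Among any seven elements of a set $N$ with $|N|\le m/1000$, three lie in one level $A$. Apply (ii) to these three and to $N\cap(A\cup B)$, working in the dual order if $A=L_3$. Condition (F1) is immediate.

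In each case, one of $L_1,L_3$ lies outside $A\cup B$, and $K$ meets the other. Every element of the outside level is therefore comparable with an element of $K$, and (F2) follows.

For (F3), let $\beta\ne b_i$ be above $a_i$. If $\beta\in B$, then $D(\beta)\not\subseteq D(b_i)$ by (i). Otherwise $A$ is an extreme level and $\beta$ lies in the opposite one. Then $D(\beta)$ contains the $a_j$ with $j\neq i$, whereas $D(b_i)$ does not. This proves the claim.

It remains to count. Let $R$ be the number of descriptions. By Lemma 3, applied for each partition, only $o(R)$ of them define orders that are not flexible. Moreover, in all but $o(R)$ descriptions every element of $L_2$ has neighbors in both $L_1$ and $L_3$. In that case $L_1$ and $L_3$ are the sets of minimal and maximal elements, so the order determines the description. There are thus at least $(1-o(1))R$ partial orders. Together with the Kleitman–Rothschild theorem, this shows that almost all partial orders are flexible. □

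COROLLARY 2. *For every sufficiently large $m$, some aligned order of height two with $m$ elements has the property stated in Theorem 2.*

*Proof.* Take sets $A$ and $B$ of nearly equal size with $|A|+|B|=m-1$, and a graph satisfying the conclusions of Lemma 3 for both $(A,B)$ and $(B,A)$. Let $\alpha\prec\beta$ whenever $\alpha\in A$ and $\beta\in B$ are adjacent, and add an element $z$ above all of $A$. The labeling that lists $A$, then $z$, and then $B$ shows that this order is aligned.

Among any seven outcomes, three lie in $A$ or three lie in $B$. We apply (ii) as before, in the dual order in the second case. The element $z$ is comparable with every element of $K\cap A$, so (F2) holds. It cannot violate (F3), because it is comparable with all three $a_i$ or with none. Hence the order is flexible. □

Unless P = NP, Corollary 2 is incompatible with the algorithm stated for aligned orders in [4]. The discrepancy comes from a step in the proof of Theorem 3 there. That step asserts that, if $\nu_{i-1}\prec\nu_i$ and $f$ is $V$-monotone, then the points with values in $\{\nu_i,\nu_{i+1},\ldots\}$ form an upward closed set. This is true for layered orders, but not for all aligned orders.

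For instance, let $V=\{\nu_0,\nu_1,\nu_2\}$ have the single relation $\nu_0\prec\nu_1$, and let $X$ consist of two points $x\prec y$. The function with $f(x)=\nu_2$ and $f(y)=\nu_0$ is $V$-monotone, yet $\{x\}$ is not upward closed. Corollary 2 shows that the statement for aligned orders cannot be recovered by restricting it to specially chosen proper penalties.

## 6. Tractable penalties via maximal antichains.

In this section we show that the choice of penalty does help on certain structured orders. We use the lattice of maximal antichains [3], and we first verify the facts about it that we need.

For $Y\subseteq V$, let $D(Y)=\bigcup_{\beta\in Y}D(\beta)$, and let $\langle Y\rangle$ be the set of minimal elements of $V\setminus D(Y)$. This antichain contains the maximal elements of $Y$. It follows that it is a maximal antichain and that $D(\langle Y\rangle)=D(Y)$. In particular, $\langle A\rangle=A$ for every maximal antichain $A$, so $A$ is determined by $D(A)$.

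Order the maximal antichains by $A\le B$ if $D(A)\subseteq D(B)$. This holds exactly when no element of $B$ is below an element of $A$, so dualizing $V$ simply reverses the order. We obtain a lattice $\mathcal L$ with $A\vee B=\langle A\cup B\rangle$. The join contains all maximal elements of $A\cup B$, and, dually, the meet contains all minimal ones.

A function $f$ is $V$-monotone if and only if there is an order-preserving map $t:X\to\mathcal L$ with $f(x)\in t(x)$ for all $x$. Sufficiency is clear from the description of the order. For necessity, take

$$t(x)=\langle\{f(y)\mid y\preceq x\}\rangle, \tag{6.1}$$

and note that $f(x)$ is maximal in the set displayed.

A function $\varphi$ on a lattice is *submodular* if $\varphi(A\vee B)+\varphi(A\wedge B)\le\varphi(A)+\varphi(B)$ for all $A,B$. We use the following result of Kolmogorov, Thapper, and Živný [14]. For a fixed finite lattice $\mathcal L$, a sum of submodular terms, each involving at most two variables from $\mathcal L$ and taking values in $\mathbb Q\cup\{\infty\}$, can be minimized in polynomial time.

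Call $I\subseteq V$ *safe* if, whenever $A,B\in\mathcal L$ both meet $I$, so do $A\vee B$ and $A\wedge B$.

LEMMA 4. *If the set $\{\alpha\mid h(\alpha)\le\theta\}$ is safe for every profile $h$ and every $\theta$, then $\mathrm{MA}(V,c)$ can be solved in polynomial time.*

*Proof.* By the preceding remarks, we must minimize $\sum_x\hat h_x(t(x))$ over the order-preserving maps $t$, where $\hat h_x(A)=\min_{\alpha\in A}h_x(\alpha)$. The pairs $(A,B)$ with $A\le B$ form a sublattice of $\mathcal L^2$. Hence each order constraint is a submodular term with values 0 and $\infty$.

Let $\varphi_I(A)$ be 1 if $A$ misses $I$, and 0 otherwise. Each $\hat h_x$ is a constant plus a nonnegative combination of functions $\varphi_I$ with $I$ safe. The set $A\cup B$ has no chain of three elements, so each of its elements lies in $A\vee B$ or in $A\wedge B$. This gives the submodular inequality for $\varphi_I$ when exactly one of $A,B$ meets $I$. When both do, it follows from safety, and when neither does, it is trivial. Thus [14] applies. □

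By a $\mathbf2+\mathbf2$ we mean four outcomes whose only relations are $\alpha\prec\alpha'$ and $\beta\prec\beta'$. A labeling $\nu_1,\ldots,\nu_m$ of $V$ is *alternating* if, in every $\mathbf2+\mathbf2$, the two lower and the two upper elements occur alternately. It need not be a linear extension.

THEOREM 3. *The problem $\mathrm{MA}(V,c)$ can be solved in polynomial time in each of the following cases.*

(a) *$V$ has an alternating labeling, and $c_{\nu_i,\nu_j}=\psi(i-j)$ for a convex function $\psi$, such as the absolute value or the square. Every series-parallel order and every order of width at most two has such a labeling.*

(b) *Some outcome $\omega$ is comparable with no other, correct predictions cost 0, and a wrong prediction costs 1 if the predicted or the observed outcome is $\omega$, and 2 otherwise.*

*Proof.* In case (a) every profile is convex along the labeling. By Lemma 4, it suffices to show that every set $I$ of consecutive outcomes is safe.

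Let $\alpha\in A\cap I$ and $\beta\in B\cap I$. If either is maximal in $A\cup B$, then it lies in $A\vee B$. Otherwise $\alpha\prec\alpha'$ for some $\alpha'\in B$, and $\beta\prec\beta'$ for some $\beta'\in A$. Since $\alpha\not\prec\beta'$ and $\beta\not\prec\alpha'$, these four outcomes form a $\mathbf2+\mathbf2$. One of $\alpha',\beta'$ is then labeled between $\alpha$ and $\beta$. It belongs to $I$ and is maximal in $A\cup B$, so $A\vee B$ meets $I$. The argument for $A\wedge B$ is dual.

A series-parallel order can be labeled recursively, one part after the other, with the lower part first in a series composition. This gives a linear extension. A $\mathbf2+\mathbf2$ either lies within one part or has one chain in each part of a parallel composition, so the labeling is alternating. An order of width at most two is a union of two chains, and we list one chain upward and then the other. Each of them contains exactly one of the two chains of any $\mathbf2+\mathbf2$, so this labeling is also alternating.

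In case (b), consider a profile $h$ with coefficients $\mu_\alpha$ and total weight $s$. For $\alpha\ne\omega$ we have $h(\alpha)-h(\omega)=s-2\mu_\alpha$, so at most one outcome is cheaper than $\omega$. Each set in Lemma 4 therefore contains $\omega$ or has at most one element. Sets of the first kind meet every maximal antichain. Sets of the second kind are safe because $A\cap B$ is contained in both $A\vee B$ and $A\wedge B$. □

In the example, listing the outcomes disease by disease is alternating, which gives the polynomial algorithm promised in §1.

The penalty in (b) is a version of the usual rule that abstaining costs half as much as an error (see, e.g., [17]). It shows that any order acquires a tractable proper penalty when one isolated outcome is added. Thus, unless P = NP, the property in Theorem 2 does not follow from the presence of any particular suborder.

We conclude by showing that the factor in Theorem 2 cannot grow with $m$. The argument uses a violation graph, as is done for linearly ordered outcomes in [8].

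THEOREM 4. *If correct predictions cost 0 and wrong ones cost 1, then $\mathrm{MA}(V,c)$ can be approximated within a factor of 2 in polynomial time, for every $V$.*

*Proof.* Form a graph on $X\times V$ with vertex weights $\mu(x,\alpha)$. Join $(x,\alpha)$ to $(y,\beta)$ if $x=y$ and $\alpha\ne\beta$, or if $x\prec y$ and $\alpha\succ\beta$. For a $V$-monotone $f$, the pairs with $f(x)\ne\alpha$ form a vertex cover of weight $\varepsilon[f]$.

Conversely, the complement of a vertex cover defines a $V$-monotone function $f$ on a subset of $X$. Define $t$ on all of $X$ by (6.1), using only those $y$ at which $f$ is defined, and choose $f(x)\in t(x)$ at the remaining points. The extended function is $V$-monotone, and its penalty is at most the weight of the cover. A vertex cover of at most twice the minimum weight can be found in polynomial time [2]. □

Unless P = NP, the best constant in Theorem 2 therefore lies between $1+10^{-200}$ and 2. We do not know its value, nor whether some order of width three is hard for every proper penalty.
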